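# Localized System Level Control of Constant-Coefficient PDEs: Hypoellipticity and the Sharp Cost of a Small Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal H_2$ state feedback problem for a constant-coefficient PDE system with a constant input matrix is considered, with the closed-loop maps confined to a spatial radius $r$. The plant is assumed to be well posed in $L^2$ and to have a square-integrable short-time impulse response. If only the control is penalized, it suffices instead of square integrability that damping tend to infinity with frequency. It is shown that the problem has finite cost if and only if the plant is hypoelliptic and stabilizable at every complex spatial frequency. For fully actuated hypoelliptic plants, matching lower and upper bounds are proved as $r\to0$. The optimal cost is comparable to the integral over real frequencies of the largest growth rate within complex distance $1/r$, and hence to $r^{-a}\log^b(1/r)$. In particular, adding any third-order dispersion to the diffusion equation leaves its LQR gain unchanged but makes the localized cost infinite at every radius.

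## I. Introduction

System Level Synthesis (SLS) turns locality requirements into convex constraints by imposing them on closed-loop maps [2]. McCurdy, Gusty and Jensen [1] carried this approach to continuous space, continuous time and an infinite horizon for the diffusion equation. They propose that example as a model for other constant-coefficient PDEs that are first order in time, and leave the solution of the constrained problems to later work.

Convexity does not guarantee that such a problem has a feasible point. On lattices, Jensen and Bamieh [3] parameterize banded closed loops for particular classes of plants. On graphs, Zhou and Matias [4] bound the cost of exact localization from above, assuming that a local deadbeat controller exists. Conger, Leeman and Hoffmann [5] impose support constraints on discrete-time evolution equations and note that feasibility is hard to ensure under underactuation. *These works do not determine which PDEs admit localized closed loops, or how the cost grows as the radius shrinks.*

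We answer the first question, and answer the second for full actuation. The following results hold in any spatial dimension, under assumptions (A1) and (A2) of Section III.

- Finite cost is possible at some radius, and then at every radius, exactly when the plant is hypoelliptic and stabilizable at all complex frequencies (Theorem 1).
- For fully actuated hypoelliptic plants, the small-radius cost is determined up to constant factors (Theorem 2). Fractional exponents and logarithms both occur (Section VI).
- The closed loops we construct have internally stable implementations with localized blocks (Proposition 2).
- Hypoellipticity remains necessary if the constraint is placed on the filtered maps of [1], for scalar polynomial filters of the same type as the one chosen there (Proposition 1, Section VII).

Several ingredients are classical. Continuation to complex spatial frequency is used in [6] to prove decay of optimal gains. The link between hypoellipticity, complex zeros and parametrices is Hörmander's [7, Ch. 11]. Our cost formula is a localized analogue of the fact that the least stabilizing energy is twice the sum of the unstable poles; see [10]. Underactuation is handled by a Bézout identity, as for systems over rings [8]. Solving with full actuation and then removing the extra inputs algebraically follows the idea of [9], and a related repair step appears in [4]. The main new step is a causal, compactly supported construction whose energy matches the lower bound.

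## II. Notation & Mathematical Preliminaries

Position is denoted by $\theta\in\mathbb R^d$, real frequencies by $\kappa,\xi\in\mathbb R^d$, and complex frequencies by $\zeta\in\mathbb C^d$. The open right half-plane is $\mathbb C_+$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms. For $f$ holomorphic on $\mathbb C_+$, let
$$\|f\|_2^2=\sup_{t>0}\frac1{2\pi}\int|f(t+i\omega)|^2d\omega .$$

A *symbol* $F(s,\kappa)$ is a measurable matrix function, holomorphic in $s\in\mathbb C_+$. It belongs to $\mathcal H_\infty$ if it is bounded. The energy of its impulse response is
$$\|F\|_{\mathcal H_2}^2=(2\pi)^{-d}\int\|F(\cdot,\kappa)\|_2^2\,d\kappa .$$
It has *radius $r$* if each $F(s,\cdot)$ is the Fourier transform of a distribution supported in $|\theta|\le r$. Radii add under products, and polynomials have radius zero.

Fix $\chi\in C_c^\infty(\{|\theta|<2\})$ equal to one near the closed unit ball, and put $W_r(\zeta)=(2\pi)^{-d}r^d\hat\chi(r\zeta)$. Then $\int W_r=1$, and for every $L$,
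$$|W_r(\zeta)|\le C_L\,r^de^{2r|\operatorname{Im}\zeta|}(1+r|\zeta|)^{-L}.\tag{1}$$
A symbol of radius $r$ extends to an entire function of $\zeta$, given by
$$F(s,\zeta)=\int W_r(\zeta-\xi)F(s,\xi)\,d\xi.\tag{2}$$

Let $f$ be a polynomial of degree at most $m$ with no zero in $|\zeta-\zeta_0|<\delta$, and put $t=|\zeta-\zeta_0|/\delta$. Factoring $f$ on a complex line gives
$$\Big|\frac{f(\zeta)}{f(\zeta_0)}-1\Big|\le(1+t)^m-1,\qquad \Big|\frac{f(\zeta)}{f(\zeta_0)}\Big|\ge(1-t)^m\quad\text{if }t<1.\tag{3}$$

We use two results on semialgebraic sets.

**(R1)** [7, App. A.2] A semialgebraic function of $T$ that tends to $+\infty$ exceeds $T^\varepsilon$ for some $\varepsilon>0$ and all large $T$.

**(R2)** [11] The volumes of a semialgebraic family of sets, where finite, are given by a polynomial in globally subanalytic functions of the parameter and their logarithms. For a single parameter $R\to\infty$, Puiseux expansion shows that an eventually positive volume is asymptotic to $cR^a(\log R)^b$, with $c>0$, $a\in\mathbb Q$ and $b\in\mathbb Z_{\ge0}$.

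## III. Problem Set Up

### A. Dynamics

Consider
$$\partial_t\psi=A(-i\partial_\theta)\psi+Bu+w,\qquad z=(\gamma\psi,\ u),\tag{4}$$
where $A$ is an $n\times n$ polynomial matrix, $B$ is a constant matrix, and $\gamma\ge0$. Put
$$P(s,\zeta)=sI-A(\zeta),\qquad p=\det P,\qquad m=n\deg A .$$
Let $\mu_j(\zeta)$ be the eigenvalues of $A(\zeta)$, and let $\sigma(\zeta)=\max_j\operatorname{Re}\mu_j(\zeta)$. We assume throughout:

**(A1)** $\|e^{tA(\kappa)}\|\le Me^{\omega_0t}$ for all $t\ge0$ and $\kappa\in\mathbb R^d$.

**(A2)** If $\gamma>0$, then $\int_0^1\!\int|e^{tA(\kappa)}|^2d\kappa\,dt<\infty$. If $\gamma=0$, then $\sigma(\kappa)\to-\infty$ as $|\kappa|\to\infty$.

Assumption (A1) is well-posedness in $L^2$. For $\gamma>0$, variation of constants shows that (A2) is necessary for any controller, localized or not, to have finite cost. The case $\gamma=0$ admits diffusion in dimensions $d\ge2$, where the state has infinite $\mathcal H_2$ norm.

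### B. The Localized $\mathcal H_2$ Problem

The closed-loop maps from $w$ to $\psi$ and $u$ satisfy
$$P\Phi^\psi-B\Phi^u=I.\tag{5}$$
Define
$$J(r)=\inf\big\{\gamma^2\|\Phi^\psi\|^2_{\mathcal H_2}+\|\Phi^u\|^2_{\mathcal H_2}\ :\ \Phi^\psi,\Phi^u\in\mathcal H_\infty\text{ have radius }r\text{ and satisfy (5)}\big\}.$$
Terms multiplied by $\gamma$ are omitted when $\gamma=0$, and $\inf\emptyset=\infty$. For a real plant, taking real parts of impulse responses preserves feasibility and does not increase the cost.

*Remark 1.* For $r<\pi$ this is also the localized problem on the torus $\mathbb T^d$. Kernels supported in the ball lift to $\mathbb R^d$ with the same energy and the same identity (5). A cutoff supported in $(-\pi,\pi)^d$ turns (2) into a sampling series over $\xi\in\mathbb Z^d$ with a Schwartz kernel. Boundedness on $\mathbb Z^d$ and on $\mathbb R^d$ are therefore equivalent.

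### C. Conditions at Complex Frequency

Feasibility will be decided by two conditions.

**(H)** For every $R$, $\ \max_{|\zeta-\kappa|\le R}\sigma(\zeta)\to-\infty$ as $|\kappa|\to\infty$.

**(S)** The pair $(A(\zeta),B)$ is stabilizable for every $\zeta\in\mathbb C^d$.

Under (A1), condition (H) is hypoellipticity of $p(\partial_t,-i\partial_\theta)$. Indeed, hypoellipticity means that the zeros of $p$ in each region $|\operatorname{Re}s|+|\operatorname{Im}\zeta|\le R$ form a bounded set [7, Sec. 11.1], and (H) implies this. Conversely, fix $R$ and $L>|\omega_0|$. For large $|\kappa|$, no eigenvalue enters $|\operatorname{Re}s|\le L$ while $|\zeta-\kappa|\le R$. Since $\sigma(\kappa)\le\omega_0$, continuity keeps all eigenvalues to the left of $-L$.

The cost will be governed by
$$\Lambda_R(\kappa)=\max_{|\zeta-\kappa|\le R}\max\{\sigma(\zeta),0\},\qquad E(R)=\int_{\mathbb R^d}\Lambda_R(\kappa)\,d\kappa .$$
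Under (H), $\Lambda_R$ has compact support. Also $p$ depends on $\zeta$, so it has a zero with $\operatorname{Re}s>0$. Hence $E(R)\ge cR^d$ for large $R$. Applying (R2) to the region under the graph of $\Lambda_R$ gives
$$E(R)\sim cR^a(\log R)^b,\qquad a\in\mathbb Q,\quad a\ge d,\quad b\in\mathbb Z_{\ge0}.\tag{6}$$

## IV. Feasibility and Cost of the Localized Problem

### A. Lower Bounds

Localized maps satisfy (5) at complex frequencies, so they incur a cost there as well. Write
$$V(\zeta)=\gamma^2\|\Phi^\psi(\cdot,\zeta)\|_2^2+\|\Phi^u(\cdot,\zeta)\|_2^2,\qquad h(\sigma)=\sigma+\sqrt{\sigma^2+\gamma^2}.$$

**Lemma 1.** *If $\Phi^\psi(\cdot,\zeta)$ and $\Phi^u(\cdot,\zeta)$ are holomorphic on $\mathbb C_+$ and satisfy (5) at $\zeta\in\mathbb C^d$, then $h(\sigma(\zeta))\le\max\{1,\|B\|^2\}\,V(\zeta)$.*

*Proof.* See Appendix A. ∎

The next lemma controls how eigenvalues move with $\zeta$. It requires neither normality nor simple eigenvalues.

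**Lemma 2.** *Let $\xi\in\mathbb R^d$ and $T>0$.*

*(i) If $\sigma<\sigma_0$ on $|\zeta-\xi|\le2T$, then $\sigma_0-\sigma(\zeta)\ge(\sigma_0-\sigma(\xi))/(3n)$ on $|\zeta-\xi|\le T$.*

*(ii) For every $\lambda\ge0$, the set of $\omega\in\mathbb R$ such that $p(\lambda+i\omega,\zeta)=0$ for some $|\zeta-\xi|\le T$ has measure at most $3\pi n\Lambda_{2T}(\xi)$.*

*Proof.* See Appendix B. ∎

Call $G(s,\zeta)$ a *hypoelliptic filter* if $G=1$, or if $G$ is a scalar polynomial, monic in $s$, whose roots in $s$ satisfy (H) in place of the $\mu_j$. The polynomials $s+1+(\zeta\cdot\zeta)^k$, $k\ge1$, are examples.

**Proposition 1.** *Let $\Phi^\psi,\Phi^u\in\mathcal H_\infty$ satisfy (5) and have finite cost $J$.*

*(i) If $G\Phi^\psi$ and $G\Phi^u$ have finite radius for some hypoelliptic filter $G$, then (H) holds.*

*(ii) If $\Phi^\psi$ and $\Phi^u$ have radius $r$, then (S) holds, and*
$$c\,E(1/r)\le\int\max_{|\zeta-\kappa|\le1/r}V(\zeta)\,d\kappa\le CJ,\tag{7}$$
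*where $c,C>0$ depend only on $d$ and $\|B\|$.*

*Proof.* See Appendix C. ∎

### B. Construction of Localized Closed Loops

**Lemma 3.** *Assume (H). There are $R_0$ and $C$ such that, for each $R\ge R_0$, there exist a scalar symbol $y$ and a matrix symbol $X\in\mathcal H_\infty$, both of radius $1/R$, with*
$$PX=XP=(1+y)I,\qquad \gamma^2\|X\|_{\mathcal H_2}^2+\|y\|_{\mathcal H_2}^2\le C\,E(R),\tag{8}$$
$$|y(s,\kappa)|\le\frac{C_R}{1+|s|+|\kappa|^m}.\tag{9}$$

*Proof.* See Appendix D. ∎

**Lemma 4.** *Assume (S). There are polynomial matrices $X_0(s,\zeta)$, $Y_0(s,\zeta)$ and a Hurwitz polynomial $q_0(s)$, possibly constant, with $PX_0-BY_0=q_0I$.*

*Proof.* Let $\mathcal I\subset\mathbb C[s,\zeta]$ be the ideal generated by the $n\times n$ minors of $[P\ \ {-B}]$. By (S), its zero set lies in $\operatorname{Re}s<0$. The projection of this set to the $s$-axis is constructible by Chevalley's theorem, hence finite or cofinite, and therefore finite. By the Nullstellensatz, $\mathcal I$ contains a Hurwitz polynomial $q_0(s)$. By Cramer's rule, each minor times $I$ is a right multiple of $[P\ \ {-B}]$, and so is $q_0I$. ∎

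### C. Main Results

**Theorem 1.** *Under (A1) and (A2), the following are equivalent:*

*(a) $J(r)<\infty$ for some $r>0$;*

*(b) $J(r)<\infty$ for every $r>0$;*

*(c) conditions (H) and (S) hold.*

*Proof.* Clearly (b) implies (a), and Proposition 1 with $G=1$ shows that (a) implies (c).

Assume (c). For an integer $k\ge1$ and $R\ge\max\{R_0,k/r\}$, take $X,y$ from Lemma 3 and put
$$y_k=-(-y)^k,\qquad X_k=X\sum_{j<k}(-y)^j .$$
These have radius $r$, and $PX_k=X_kP=(1+y_k)I$. Define
$$\Phi^\psi=X_k-X_0\,y_k/q_0,\qquad \Phi^u=-Y_0\,y_k/q_0 .\tag{10}$$
These maps have radius $r$, and they satisfy (5) by Lemma 4. By (9), for large $k$ the symbols $X_0y_k/q_0$ and $Y_0y_k/q_0$, and their products with $P$, are $O((1+|s|+|\kappa|)^{-d-1})$. Moreover $X_k$ is a bounded multiple of $X$. Thus (10) belongs to $\mathcal H_\infty$ and has finite cost. ∎

**Theorem 2.** *Assume (A1), (A2), (H) and $\operatorname{rank}B=n$. There are $c,C,r_0>0$ such that*
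$$c\,E(1/r)\le J(r)\le C\,E(1/r)\qquad\text{for }0<r\le r_0 .$$
*Consequently $J(r)\asymp r^{-a}\log^b(1/r)$ as $r\to0$, where the exponents are those of (6) and depend only on $\det(sI-A)$.*

*Proof.* The lower bound is (7). For the upper bound, apply Lemma 3 with $R=1/r$ and take
$$\Phi^\psi=X,\qquad\Phi^u=B^+y,\tag{11}$$
where $B^+$ is a right inverse of $B$. ∎

## V. Internally Stable Implementation

We use the implementation of [1, Lemma 3], with the filter placed on the right because the symbols are matrices. Its map from measurement noise to control is $\Phi^uP$. Since $A$ is unbounded, boundedness of this map does not follow from $\Phi^u\in\mathcal H_\infty$, so we verify it directly.

**Proposition 2.** *Let $\Phi^\psi,\Phi^u$ be given by (10) or (11), and let $G=P+\lambda_1I$ with $\lambda_1>\omega_0$. With measurement noise $e$, consider the controller*
$$v=\psi+e+(I-\Phi^\psi G)v,\qquad u=\Phi^uGv .$$
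*Both blocks belong to $\mathcal H_\infty$ and have radius $r$. The internal loop is well posed, and all maps from $(w,e)$ to $(\psi,u,v)$ belong to $\mathcal H_\infty$.*

*Proof.* By (8), (9) and the choice of $k$, the symbols $\Phi^uP$ and $\Phi^\psi P-I$ are bounded. The second tends to zero uniformly as $\operatorname{Re}s\to\infty$. So does $\Phi^\psi$, by (A1) and $X=P^{-1}(1+y)$. Hence both blocks are bounded and $I-\Phi^\psi G\to0$ uniformly, which gives well-posedness. Multiplication by $G$ preserves radius.

Eliminating $\psi$ and $u$ with (5) gives $Gv=w+Pe$. Therefore
$$\psi=\Phi^\psi(w+Pe)-e,\qquad u=\Phi^u(w+Pe),\qquad v=G^{-1}(w+Pe).$$
Finally, $G^{-1}$ and $G^{-1}P=I-\lambda_1G^{-1}$ are bounded by (A1). ∎

## VI. Examples and Comparison with LQR Control

**Diffusion.** For $A=-\alpha\,\zeta\cdot\zeta$ with $\alpha>0$, and $B=1$, scaling gives $E(R)=c_d\alpha R^{d+2}$. Thus $J(r)\asymp r^{-3}$ for the plant of [1]. When $\gamma=0$, we obtain $J(r)\asymp r^{-d-2}$ in every dimension.

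**The same LQR gain, but no localized closed loop.** Let $\gamma>0$, $\nu\ne0$, and
$$\partial_t\psi=\alpha\partial_\theta^2\psi+\nu\partial_\theta^3\psi+u+w .\tag{12}$$
The scalar Riccati equation involves only $\operatorname{Re}A(\kappa)=-\alpha\kappa^2$. The LQR gain is therefore $\alpha\kappa^2-\sqrt{\alpha^2\kappa^4+\gamma^2}$, exactly as in [1], with the same finite cost. However,
$$\sigma(\kappa+i\eta)=(3\nu\eta-\alpha)\kappa^2+\alpha\eta^2-\nu\eta^3\tag{13}$$
is constant on the line $\eta=\alpha/(3\nu)$. So (H) fails and $J(r)=\infty$ for every $r$. By Remark 1, the same holds on the circle for $r<\pi$.

**An obstruction invisible at real frequencies.** Take $d=1$, $\beta\in\mathbb R$, and
$$A(\zeta)=\begin{bmatrix}-\zeta^2&0\\1+i\zeta&-\zeta^2-\beta\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix}.$$
This system satisfies (A1), (A2) and (H), and it is controllable at every real frequency. Its only uncontrollable mode is at $\zeta=i$, with eigenvalue $1-\beta$. Localization at finite cost is possible exactly when $\beta>1$.

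**A fractional exponent and a logarithm.** Take $d=3$, $B=1$ and
$$A=-\kappa_3^{14}-g,\qquad g=\kappa_1^6+\kappa_1^4\kappa_2^4+\kappa_2^6 .$$
The planar set $\{g\le T\}$ has area comparable to $T^{1/4}\log T$ for large $T$. This gives (A2) for every $\gamma$.

Weighted AM–GM bounds each derivative of $g$ of order $l$ by $C(1+g)^{1-l/12}$. A complex shift of size at most $R$, with $R\ge1$, therefore changes $g$ by at most $g/2+CR^{12}$. Hence (H) holds, $\Lambda_R\le CR^{14}$, and $\Lambda_R$ is supported in $\{|\kappa_3|\le CR,\ g\le CR^{14}\}$. Moving $\kappa_3$ to $\frac R2e^{i\pi/14}$ gives $\Lambda_R\ge cR^{14}$ on $\{|\kappa_3|\le R/2,\ g\le cR^{14}\}$. Therefore
$$J(r)\asymp r^{-37/2}\log(1/r).$$

**Full actuation cannot be dropped from Theorem 2.** In the $2\times2$ example, set $\beta=0$ and replace $1+i\zeta$ by $1$. Then (H) and (S) hold, and $E(R)\asymp R^3$. Identity (5) gives
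$$\Phi^u_2=(s+\zeta^2)^2\Phi^\psi_{22}-(s+\zeta^2).$$
When $\sigma(\zeta)>0$, it follows that $\partial_s\Phi^u_2=-1$ at $s=-\zeta^2$. Cauchy–Schwarz in the time domain gives $V(\zeta)\ge4\sigma(\zeta)^3$. By (7), $J(r)\ge cr^{-7}$.

## VII. Constraints on Filtered Maps and Decay Rates

In [1, Sec. VII], constraints are placed on $I-G\Phi^\psi$ and $G\Phi^u$, and the filter chosen for diffusion is $G=s+1+\kappa^2$. For (12), the natural replacement satisfying the requirement $G^{-1}P\in\mathcal H_\infty$ is $s+1+\kappa^4$. Proposition 1(i) shows that neither filter admits blocks of finite radius at finite cost. The same holds on the circle for $r<\pi$, using the sampling series of Remark 1 in the proof.

In contrast, $G=P+\lambda_1$ gives blocks of radius zero for the controller $u=-\lambda_1\psi$, whose cost is finite. Local controllers for (12) thus exist, but no hypoelliptic filter lets the constrained program find one.

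Weakening compact support to fast exponential decay does not remove the obstruction. Suppose a closed loop for (12) on $\mathbb R$ has finite cost with the spatial weight $e^{2R|\theta|}$. Its symbols then extend to $|\operatorname{Im}\zeta|<R$. Plancherel's theorem and Lemma 1 give $\int h(\sigma(\kappa+i\eta))\,d\kappa<\infty$ for $|\eta|<R$. By (13), this forces $R\le\alpha/(3|\nu|)$.

## VIII. Conclusion

Under (A1) and (A2), localized closed-loop design extends from diffusion to exactly those constant-coefficient systems that are hypoelliptic and stabilizable at every complex frequency. With full actuation, its small-radius cost has the order of $E(1/r)$. The sharp order under underactuation remains open, and we have not treated the tail-norm constraint of [1, Sec. VII].

## Appendix

### A. Proof of Lemma 1

Assume $V(\zeta)<\infty$. Let $\ell$ be a unit left eigenvector of $A(\zeta)$ whose eigenvalue $\mu$ has real part $\sigma=\sigma(\zeta)$. The scalar functions $f=\ell\Phi^\psi\ell^*$ and $g=\ell B\Phi^u\ell^*$ satisfy $(s-\mu)f-g=1$. It suffices to show that $\gamma^2\|f\|_2^2+\|g\|_2^2\ge h(\sigma)$.

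If $\gamma=0$, only $\sigma>0$ needs attention. Then $g(\mu)=-1$, and Cauchy–Schwarz gives $\|g\|_2^2\ge2\sigma=h(\sigma)$.

If $\gamma>0$, the time-domain functions lie in $L^2$ and satisfy $\dot f=\mu f+g$ with $f(0)=1$. In particular $f(t)\to0$. Since $h^2-2\sigma h=\gamma^2$,
$$\gamma^2|f|^2+|g|^2=|g+hf|^2-h\tfrac{d}{dt}|f|^2 .$$
Integration proves the claim. ∎

### B. Proof of Lemma 2

Suppose $\sigma<\sigma_0$ on $|\zeta-\xi|\le2T$, and put
$$U(\omega,\zeta)=\operatorname{Re}\frac{\partial_sp}{p}(\sigma_0+i\omega,\zeta)=\sum_j\operatorname{Re}\frac1{\sigma_0+i\omega-\mu_j(\zeta)} .$$
Every summand is positive, and $U(\omega,\cdot)$ is the real part of a holomorphic function on this ball. Harnack's inequality on complex lines through $\xi$ gives
$$U(\omega,\zeta)\le3U(\omega,\xi)\qquad\text{for }|\zeta-\xi|\le T.$$

For (i), let $\omega$ be the imaginary part of a rightmost eigenvalue at $\zeta$. Then $U(\omega,\zeta)\ge1/(\sigma_0-\sigma(\zeta))$, while $U(\omega,\xi)\le n/(\sigma_0-\sigma(\xi))$.

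For (ii), take any $\sigma_0>\Lambda_{2T}(\xi)$. If $\lambda+i\omega$ is an eigenvalue at some $|\zeta-\xi|\le T$, then
$$3U(\omega,\xi)\ge\frac1{\sigma_0-\lambda}\ge\frac1{\sigma_0}.$$
Since $\int U(\omega,\xi)\,d\omega=\pi n$, such $\omega$ form a set of measure at most $3\pi n\sigma_0$. Let $\sigma_0\downarrow\Lambda_{2T}(\xi)$. ∎

### C. Proof of Proposition 1

(i) Fix $R$. For large $|\kappa|$ and all $s\in\mathbb C_+$, the polynomial $G(s,\cdot)$ has no zero within distance $R+1$ of $\kappa$. For $|\zeta-\kappa|\le R$, define $\Phi^\psi$ and $\Phi^u$ at $\zeta$ by dividing the entire extensions of $G\Phi^\psi$ and $G\Phi^u$ by $G$. They are holomorphic in $s$, and they satisfy (5) by analytic continuation.

By (3), $|G(s,\xi)/G(s,\zeta)|\le(1+|\xi-\zeta|)^{\deg G}$ for all real $\xi$. Applying (1), (2) and Minkowski's inequality to the filtered maps gives
$$\max_{|\zeta-\kappa|\le R}V(\zeta)^{1/2}\le C_R\int(1+|\kappa-\xi|)^{-d-1}V(\xi)^{1/2}d\xi .$$
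The right side is a convolution of two $L^2$ functions, so it tends to zero as $|\kappa|\to\infty$. By Lemma 1,
$$\max_{|\zeta-\kappa|\le R}h(\sigma(\zeta))\to0 .$$
If $\gamma>0$, then $h$ is positive and increasing, and (H) follows. If $\gamma=0$, we obtain $\sigma<1$ on these balls for large $|\kappa|$. Lemma 2(i) and (A2) then give $\sigma\to-\infty$ uniformly on the balls of radius $R/2$. Since $R$ is arbitrary, (H) holds.

(ii) By (1) and (2), $\Phi^\psi(\cdot,\zeta)$ is bounded on $\mathbb C_+$ for each $\zeta\in\mathbb C^d$. If (S) failed, there would be $\zeta$ and $\ell\ne0$ with $\ell B=0$, $\ell A(\zeta)=\mu\ell$ and $\operatorname{Re}\mu\ge0$. Then (5) would give $\ell\Phi^\psi=\ell/(s-\mu)$, which is unbounded on $\mathbb C_+$.

Again by (1) and (2), with $C$ depending only on $d$,
$$\max_{|\zeta-\kappa|\le1/r}V(\zeta)^{1/2}\le C\int r^d(1+r|\kappa-\xi|)^{-d-1}V(\xi)^{1/2}d\xi .$$
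Young's inequality gives the second inequality in (7). The first follows from Lemma 1 and $h(\sigma)\ge2\max\{\sigma,0\}$. ∎

### D. Proof of Lemma 3

We solve $px=1+y$ near each real frequency by polynomials in $\zeta$, and then average these solutions. Constants $c,C$ are independent of $R\ge1$ and of all frequency variables. Constants $C_R$ may depend on $R$.

**Step 1: Consequences of (H).** Consider zeros of $p$ with $\operatorname{Re}s\ge0$ and $\zeta$ within a fixed distance of a real $\kappa$. By (H), $\kappa$ is bounded on this set, and hence so is $s$. Thus (R1) gives $\varepsilon>0$ such that
$$\operatorname{dist}\big(\kappa,\{\zeta:p(s,\zeta)=0\}\big)\ge(|s|+|\kappa|)^\varepsilon\tag{14}$$
whenever $\operatorname{Re}s\ge0$ and $|s|+|\kappa|$ is large.

Decreasing $\varepsilon$, (R1) also gives $\sigma(\kappa)\le-|\kappa|^\varepsilon$ for large $|\kappa|$. The Schur form gives $\|e^{A(\kappa)}\|\le C(1+|\kappa|)^me^{\sigma(\kappa)}$. So there is $K$ with
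$$\|e^{A(\kappa)}\|\le\tfrac12\qquad\text{for }|\kappa|\ge K.\tag{15}$$

By (H), $p(s,\cdot)$ does not vanish identically for any $s$. Since $p$ is monic in $s$, it follows that
$$\max_{|\zeta|\le1}|p(s,\zeta)|\ge c(1+|s|)^n\qquad\text{for all }s\in\mathbb C.\tag{16}$$

Fix an integer $N$ with $N\varepsilon\ge m$ and $2N>a+1$, where $a$ is given by (6).

**Step 2: A polynomial solution at each $\xi$.** Fix $\xi\in\mathbb R^d$ and put
$$\lambda=2\Lambda_{2R}(\xi),\qquad q(s,\zeta)=p(s+\lambda,\zeta),\qquad\langle\zeta\rangle=1+|\zeta-\xi|/R .$$
Let $\delta(s)$ be the distance from $\xi$ to the zeros of $q(s,\cdot)$. On $|\zeta-\xi|\le2R$ we have $\operatorname{Re}\mu_j(\zeta)\le\lambda/2$. Hence $\delta(s)\ge2R$ on $\mathbb C_+$. Combining (3), (16) and $|s+\lambda|\ge|s|$ gives
$$|q(s,\xi)|\ge c(1+|s|)^n(1+|\xi|/R)^{-m}.\tag{17}$$
By continuity, (17) and the second inequality in (3) also hold on $\operatorname{Re}s=0$. Thus $q(\cdot,\xi)$ is Hurwitz and $\delta\ge2R$ on the closed half-plane.

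Define
$$\rho=1-\frac{q(s,\zeta)}{q(s,\xi)},\qquad\tau=\frac{p(s,\zeta)-q(s,\zeta)}{q(s,\xi)},$$
$$x_\xi=\frac1{q(s,\xi)}\sum_{j<N}\rho^j,\qquad y_\xi=\tau\sum_{j<N}\rho^j-\rho^N .$$
All four are polynomials in $\zeta$ whose coefficients are stable, strictly proper rational functions of $s$. The geometric sum gives
$$p\,x_\xi=1+y_\xi\qquad\text{for all }\zeta.$$
By (3),
$$|\rho(s,\zeta)|\le m\,\frac R{\delta(s)}\,\langle\zeta\rangle^m .\tag{18}$$

**Step 3: The energy of $y_\xi$.** If $\lambda=0$, then $\tau=0$. Otherwise, for $|\zeta-\xi|\le R$, write
$$\tau=(1-\rho)\Big(\prod_j(1-f_j)-1\Big),\qquad f_j=\frac{\lambda}{s+\lambda-\mu_j(\zeta)} .$$
Here $|f_j|\le2$ and $\|f_j\|_2^2\le\lambda$, so $\|\tau(\cdot,\zeta)\|_2\le C\sqrt\lambda$ on this ball. On each complex line through $\xi$, $\tau$ is a polynomial of degree at most $m$ with values in the Hardy space. Cauchy's estimates for its coefficients give
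$$\|\tau(\cdot,\zeta)\|_2\le C\sqrt\lambda\,\langle\zeta\rangle^m\qquad\text{for all }\zeta .$$

To estimate $\rho^N$, split the imaginary axis into the sets where $2^kR\le\delta(i\omega)<2^{k+1}R$, for $k\ge1$. By Lemma 2(ii), the $k$th set has measure at most $3\pi n\Lambda_{2^{k+2}R}(\xi)$. Now (18) bounds the integral of $|\rho|^{2N}$ over each set. Together with the bound on $\tau$, this gives
$$\|y_\xi(\cdot,\zeta)\|_2\le C\langle\zeta\rangle^{mN}Q(\xi)^{1/2},\qquad Q=\sum_{k\ge0}4^{-kN}\Lambda_{2^{k+2}R}.\tag{19}$$

By (6), there is $R_0\ge1$ such that, for $R\ge R_0$ and $k\ge0$, we have $E(R)\ge1$ and $E(2^kR)\le C2^{k(a+1)}E(R)$. Since $2N>a+1$,
$$\int Q(\xi)\,d\xi\le C\,E(R).\tag{20}$$

**Step 4: Pointwise bounds.** For real $\kappa$, we have $1+|\xi|/R\le(1+|\kappa|/R)\langle\kappa\rangle$. So (17) and (18) give
$$|x_\xi(s,\kappa)|\le C\langle\kappa\rangle^{mN}(1+|\kappa|/R)^m(1+|s|)^{-n}.\tag{21}$$

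The function $\tau$ vanishes unless $\xi$ lies in the compact support of $\Lambda_{2R}$. For such $\xi$, the numerator of $\tau$ has degree at most $n-1$ in $s$, and $1+|\kappa|\le C_R\langle\kappa\rangle$. Hence (17) gives
$$|\tau(s,\kappa)|\le C_R\frac{(1+|\kappa|)^m}{1+|s|}\le C_R\frac{\langle\kappa\rangle^{2m}}{1+|s|+|\kappa|^m}.$$

Applying (14) at $(s+\lambda,\xi)$, together with $\delta\ge2R$, gives $R/\delta(s)\le C_R(1+|s|+|\xi|)^{-\varepsilon}$. Since $N\varepsilon\ge m$, (18) yields
$$|\rho(s,\kappa)|^N\le C_R\langle\kappa\rangle^{m(N+1)}(1+|s|+|\kappa|)^{-m}.$$
Therefore
$$|y_\xi(s,\kappa)|\le C_R\frac{\langle\kappa\rangle^{m(N+1)}}{1+|s|+|\kappa|^m}.\tag{22}$$

**Step 5: Averaging.** The functions $x_\xi$ and $y_\xi$ depend continuously on $\xi$. Set
$$x(s,\kappa)=\int W_{1/(2R)}(\kappa-\xi)\,x_\xi(s,\kappa)\,d\xi,\qquad y(s,\kappa)=\int W_{1/(2R)}(\kappa-\xi)\,y_\xi(s,\kappa)\,d\xi .$$
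By (1), the weight is at most $C_LR^{-d}\langle\kappa\rangle^{-L}$ for every $L$. By (21) and (22), both integrals converge and are holomorphic in $s$. The weight has integral one, so $px=1+y$.

For fixed $s$ and $\xi$, each integrand is a polynomial in $\kappa$ times the Fourier transform of a smooth function supported in $|\theta|\le1/R$. The integrals converge as tempered distributions. Hence $x$ and $y$ have radius $1/R$.

Estimate (22) gives (9). Estimates (19) and (20), with the inequalities of Minkowski and Young, give $\|y\|_{\mathcal H_2}^2\le CE(R)$. Estimate (21) gives
$$|x(s,\kappa)|\le C(1+|\kappa|/R)^m(1+|s|)^{-n}.\tag{23}$$

**Step 6: The state map.** Put $X=x\operatorname{adj}P$. It has radius $1/R$ and satisfies $PX=XP=(1+y)I$.

For $|\kappa|\le K$, (23) gives $|X|\le C/(1+|s|)$. For $|\kappa|\ge K$, (A1) and (15) show that $P^{-1}$ is uniformly bounded on $\mathbb C_+$ and that
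$$\|P^{-1}(\cdot,\kappa)\|_2^2\le C\int_0^1|e^{tA(\kappa)}|^2dt .$$
On this range $X=P^{-1}+P^{-1}y$. Thus $X\in\mathcal H_\infty$. If $\gamma>0$, then (A2) also gives
$$\|X\|_{\mathcal H_2}^2\le C\big(1+\|y\|_{\mathcal H_2}^2\big)\le C\,E(R).$$
This proves (8). ∎
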